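# Conditioning and Complexity Results for Quasi-Variational Inequalities with Nonsingular Jacobians and Small Cascade Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods for quasi-variational inequalities are usually analyzed under the assumption that a certain matrix has nonnegative principal minors. This makes the Jacobian of the optimality system nonsingular, but it gives no useful bound on the running time. We prove that the assumption also controls the norm of the inverse Jacobian. If the data and the interior point scalings are bounded by $\gamma$, this norm is at most $\gamma^{O(p)}$, where $p$ is the length of the longest cascade of variables with feedback of low numerical rank. The number $p$ is at most five for fully coupled matrices and logarithmic in the dimension under an expansion condition.

For problems with box constraints, linear constraints with variable right-hand side, nonempty feasible sets, bounded smooth data and nonsingular Jacobians, a regularized Newton method therefore finds an $\varepsilon$-KKT point in $(\gamma/\varepsilon)^{O(p)}$ iterations. No monotonicity is needed. For affine problems with a bounded reduced matrix whose neighboring principal minors have bounded ratios, we obtain a corresponding bound for exact solutions. The linear dependence of the conditioning exponent on $p$ cannot be improved. Without nonsingularity, the approximation problem is PPAD-hard under randomized reductions already for $p\le 5$.

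**Keywords** Quasi-variational inequality · Generalized Nash equilibrium problem · $P_0$ matrix · Condition number · Iteration complexity

**Mathematics Subject Classification** 65K10 · 90C33 · 15A12

## 1 Introduction

This paper is about the cost of solving quasi-variational inequalities (QVIs), that is, variational inequalities whose feasible set moves with the unknown [1]. Generalized Nash equilibrium problems (GNEPs) are a main source of such problems.

The standard numerical approach applies an interior point or Newton-type method to the Karush–Kuhn–Tucker (KKT) conditions; see [2–4] and, for a recent method, [5]. The convergence proofs in [2–4] need a nonsingular Jacobian, or a merit function without nonoptimal stationary points. Dreves and Sagratella [6] derived both properties from the $P_0$ property of a reduced matrix. For linear constraints with variable right-hand side, they showed that nonsingularity is equivalent to a sign condition on certain determinants.

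These results are qualitative, and they leave open whether a problem that satisfies the sign condition can be solved quickly. The class contains the linear complementarity problem (LCP) with a $P$ matrix [7], for which the fastest published algorithm known to us takes expected time $2^{m/2}\operatorname{poly}(m)$ in dimension $m$ [8]. The usual combinatorial abstraction of that problem requires superpolynomially many queries [9].

Interior point methods run in time polynomial in the input length and the handicap of the matrix [10]. The handicap can be exponentially large [11], and it is infinite for some $P_0$ matrices; see [12,13] for recent work on it. Similarly, the error bound of Chen and Xiang [15] is governed by the norms of the matrices $(I-D+DM)^{-1}$ with diagonal $0\le D\le I$. Such results take a condition number as given. Bounds without a condition number are known for special structures, such as monotone problems or Hessenberg matrices [14].

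We show that the sign condition itself bounds the condition number, unless the matrix has one particular structure. The familiar ill-conditioned examples are triangular: a perturbation passes through many stages, grows in each, and is never fed back. We prove that every ill-conditioned example with moderate data is of this kind, up to feedback of low numerical rank. More precisely, we define the *cascade depth* $p$ of a matrix through the singular values of its off-diagonal blocks, and we prove

$$\|(I-D+DM)^{-1}\|\le\gamma^{O(p)}$$

for every $P_0$ matrix $M$. Here $\gamma$ bounds the dimension, $\|M\|$, $\|D^{-1}\|$ and $\|(I-D)^{-1}\|$, and singular values below $1/\gamma$ count as zero. Cramer's rule gives the same estimate with the dimension in place of $p$. The depth, however, is at most five if the off-diagonal blocks have large numerical rank, and it is logarithmic under an expansion condition.

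For polynomially bounded data and inverse polynomial accuracy, we thus obtain polynomial and quasi-polynomial iteration bounds for nonlinear and nonmonotone problems. We are not aware of an earlier result that derives such bounds from the signs of the principal minors and the ranks of the off-diagonal blocks. We do not obtain an efficient algorithm for all nonsingular problems, since the depth can be as large as the dimension.

The proof starts from the determinant expansion behind [6, Theorem 4.1] and uses three known ideas:

- Rump [16,17] showed that a large cycle product forces a large real eigenvalue after suitable sign changes. Our Lemma 3.1 is a version of this fact with a weaker constant and a short proof.
- Bounds on cycle products can be turned into a diagonal scaling, as in Fiedler and Pták [18].
- Zero blocks of an inverse correspond to rank deficient blocks of the matrix [19]. We need an approximate form of this nullity theorem.

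The algorithm is assembled from normal maps [20], smoothing [21] and regularization [22]. What is new about it is its complexity bound.

The paper is organized as follows. Section 2 contains the definitions and assumptions.

Section 3 gives the *conditioning results*. Theorem 3.1 is the main theorem. Corollary 3.1 applies it to the KKT Jacobian, and Corollary 3.2 to Jordan blocks. Proposition 3.1 bounds the depth, and Examples 3.1 and 3.2 show that the estimates have the right order. Theorem 3.2 concerns the exact solution of affine QVIs.

Section 4 gives *stationarity and complexity results* for variational inequalities on a box. Proposition 4.1 shows that almost stationary points of a regularized merit function are almost solutions. Theorem 4.1 counts Newton iterations, and Proposition 4.2 shows that small depth alone does not help.

Section 5 treats *QVIs with box constraints* in Theorem 5.1. Section 6 treats *GNEPs*: Corollary 6.1 needs expansion only within each player's own problem. Section 7 concludes.

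## 2 Problem Definition, Assumptions and Motivation

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Let $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, with components that are convex in the first argument. With $K(x):=\{y:g(y,x)\le0\}$, the QVI asks for a point $x\in K(x)$ such that

$$F(x)^\top(y-x)\ge0\qquad\forall y\in K(x).$$

We use the notation of [6]. Put $h(x):=g(x,x)$ and $L(x,\lambda):=F(x)+\nabla_yg(x,x)\lambda$. The KKT conditions are

$$L(x,\lambda)=0,\qquad\lambda\ge0,\qquad h(x)\le0,\qquad\lambda^\top h(x)=0,\tag{1}$$

and the $x$-part of a KKT point solves the QVI [2]. System (1) can be written as $\Psi=0$, or as $H=0$ with $\lambda,w\ge0$, where

$$\Psi(x,\lambda):=\begin{pmatrix}L(x,\lambda)\\ \varphi(\lambda,-h(x))\end{pmatrix},\qquad H(x,\lambda,w):=\begin{pmatrix}L(x,\lambda)\\ h(x)+w\\ \lambda\circ w\end{pmatrix}.$$

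The Fischer–Burmeister function $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ and the product $\circ$ act componentwise. If $J_xL$ is nonsingular, the reduced matrix is

$$M(x,\lambda):=Jh(x)\,J_xL(x,\lambda)^{-1}\,\nabla_yg(x,x).$$

A square matrix is a $P_0$ matrix if its principal minors are nonnegative, and a $P$ matrix if they are positive. The empty minor equals one.

For constraints of the form $g(y,x)=Ay+c(x)$ and $J\subseteq\{1,\dots,m\}$, let

$$d_J:=\det\begin{pmatrix}JF(x)&(A_{J\bullet})^\top\\-Jh_{J\bullet}(x)&0\end{pmatrix}.$$

By [6, Theorem 4.1], $JH(x,\lambda,w)$ is nonsingular for all $\lambda,w>0$ exactly when the $d_J$ are not all zero and no two of them have opposite signs. If $JF(x)$ is nonsingular, then $d_J=d_\emptyset\det M_{JJ}$.

Norms are Euclidean or spectral unless indicated otherwise, and all constants in $O(\cdot)$ are absolute. For $\alpha\in(0,1]$, let $\operatorname{rk}_\alpha$ denote the number of singular values of a matrix that are at least $\alpha$. This number does not increase when we pass to a submatrix. For $M\in\mathbb R^{m\times m}$ and $V\subseteq\{1,\dots,m\}$, we set

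$$\rho_\alpha(V):=\operatorname{rk}_\alpha(M_{V^cV}).$$

It counts the independent ways in which the variables in $V$ act on the other rows with strength at least $\alpha$.

**Definition 2.1** An *$\alpha$-cascade* of $M$ is an ordered partition $(W_1,\dots,W_p)$ of $\{1,\dots,m\}$ into nonempty sets such that

$$\rho_\alpha(W_1\cup\dots\cup W_r)\le\min\{|W_r|,|W_{r+1}|\},\qquad r=1,\dots,p-1.\tag{2}$$

The *cascade depth* $\operatorname{depth}_\alpha(M)$ is the largest length $p$ of an $\alpha$-cascade.

One should think of a signal that travels from $W_p$ toward $W_1$. Condition (2) limits only the feedback in the opposite direction. A triangular matrix has depth $m$. The depth does not depend on the diagonal of $M$, and it does not increase when $\alpha$ decreases. Reversing the order of the sets shows that $M$ and $M^\top$ have the same depth.

Our aim is to establish the following quantitative counterparts of the results in [6]:

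- (Q1) the inverse of $JH$ is bounded;
- (Q2) affine problems can be solved exactly at a bounded cost;
- (Q3) almost stationary points of a merit function are almost solutions;
- (Q4) Newton's method reaches a given accuracy in a bounded number of iterations.

In each case the exponent of the bound will be proportional to the depth. Throughout, $\gamma\ge2$ is a bound on the data. For a compact box $Z\subset\mathbb R^k$, we write $Z^+:=Z+[-1,1]^k$. The following assumptions are used only where they are stated.

- (B1) The constraints have the form $g(y,x)=Ay+c(x)$.
- (B2) Assumption (B1) holds, $F$ and $c$ are affine, and all $d_J$ are nonzero. Moreover, $m\le\gamma$, $\|M\|\le\gamma$, and $1/\gamma\le d_{J\cup\{i\}}/d_J\le\gamma$ for all $J$ and all $i\notin J$.
- (B3) The set $Z\subset\mathbb R^k$ is a compact box with $k\le\gamma$, and $\Phi:Z^+\to\mathbb R^k$ is continuously differentiable. On $Z^+$, the norms $\|z\|$, $\|\Phi(z)\|$ and $\|J\Phi(z)\|$ are at most $\gamma$, and $J\Phi$ has Lipschitz constant $\gamma$.

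Assumption (B2) is a uniform version of the sign condition of [6].

## 3 Conditioning Results for QVIs

We first show that a matrix with bounded principal minors has bounded entries after a diagonal similarity. As explained in the introduction, this combines ideas from [16–18].

**Lemma 3.1** *Let $R\in\mathbb R^{m\times m}$ and $\mu>0$ satisfy $|\det R_{JJ}|\le\mu^{|J|}$ for all $J$. Then there are $t_1,\dots,t_m>0$ with*

$$|R_{ij}|\le2m^4\mu\,\frac{t_i}{t_j}\qquad\text{for all }i,j.$$

**Proof** For $k=1,\dots,m$, let $c_k$ be the maximum of $|R_{i_1i_2}R_{i_2i_3}\cdots R_{i_ki_1}|^{1/k}$ over distinct indices $i_1,\dots,i_k$. We claim that every $c_k$ is at most $2m^4\mu$.

Choose $k$ to maximize $c_k/k^4$. We may assume that $c_k>0$. Relabel the indices so that $c_k$ is attained by the entries $R_{i,i+1}$, $i=1,\dots,k$, with indices taken modulo $k$. A diagonal similarity changes neither cycle products nor principal minors. In proving the claim, we may therefore assume that $|R_{i,i+1}|=c_k$ for these $i$.

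Consider another entry $R_{ij}$ of the leading $k\times k$ block. Together with $R_{j,j+1},\dots,R_{i-1,i}$, it forms a cycle of some length $\ell\in\{1,\dots,k-1\}$. Each of these lengths occurs once in row $i$. By the choice of $k$,

$$|R_{ij}|\le\frac{c_\ell^{\,\ell}}{c_k^{\,\ell-1}}\le c_k\Big(\frac\ell k\Big)^{4\ell}\le c_k\,e^{-4\ell(k-\ell)/k}\le c_k\,e^{-2\min\{\ell,k-\ell\}}.$$

The sum of these bounds over $\ell$ is at most $2c_k/(e^2-1)<c_k/2$. Hence the block equals $c_k(I+E)P$, where $P$ is a signed permutation matrix and $\|E\|_\infty<1/2$. All eigenvalues of $I+E$ have modulus at least $1/2$. This gives $(c_k/2)^k\le\mu^k$. Consequently $c_\ell\le c_k\ell^4/k^4\le2m^4\mu$ for all $\ell$, as claimed.

Now give the arc $(i,j)$ the weight $|R_{ij}|/(2m^4\mu)$. The product of the weights on any cycle is at most one. Let $t_i$ be the largest product along a walk that starts at $i$, where the empty walk has product one. Then $1\le t_i<\infty$ and $t_i\ge|R_{ij}|\,t_j/(2m^4\mu)$. □

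We can now prove the main theorem.

**Theorem 3.1** *Let $M\in\mathbb R^{m\times m}$, let $D$ be a diagonal matrix with entries $D_i\in[0,1]$, and let $\mu\ge2$. Suppose that one of the following conditions holds:*

*(a) $M$ is a $P_0$ matrix, and $1/\mu\le D_i\le1-1/\mu$ for all $i$;*

*(b) $M$ is a $P$ matrix, and any two principal minors whose index sets differ by one element have ratio at most $\mu/2$.*

*For $\alpha\in(0,1]$, put*

$$\beta:=1+\|M\|,\qquad\Gamma:=\frac{15\,m^5\mu\beta^2}{\alpha},\qquad p:=\operatorname{depth}_\alpha(M).$$

*Then*

$$\|(I-D+DM)^{-1}\|\le\Gamma^{2p}\qquad\text{and}\qquad\|(I-D+MD)^{-1}\|\le\Gamma^{2p}.$$

**Proof** The hypotheses and the depth are invariant under transposition, so it suffices to treat $B:=I-D+DM$.

*Step 1: Weights.* Multilinearity of the determinant in the rows gives

$$f(D):=\det B=\sum_J\det M_{JJ}\prod_{i\in J}D_i\prod_{i\notin J}(1-D_i).\tag{3}$$

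In both cases $f(D)>0$. Let $\partial_S$ denote differentiation with respect to all $D_i$, $i\in S$. We claim that

$$|\partial_Sf(D)|\le\mu^{|S|}f(D).\tag{4}$$

In case (a), all terms of (3) are nonnegative, and differentiation with respect to $D_i$ multiplies a term by $1/D_i$ or by $-1/(1-D_i)$. In case (b), $\partial_Sf(D)$ is an alternating sum of the $2^{|S|}$ values of $f$ obtained by setting the $D_i$, $i\in S$, to zero or one. Such a substitution replaces each minor in (3) by one whose index set differs in at most $|S|$ elements. Each of these values thus lies between $0$ and $(\mu/2)^{|S|}f(D)$. This proves (4).

Put $X:=B^{-1}$, $Y:=MX$ and $R:=(M-I)X$. For a diagonal matrix $E$, we have $f(D+E)=f(D)\det(I+ER)$. Comparing coefficients gives $\det R_{SS}=\partial_Sf(D)/f(D)$. By (4), Lemma 3.1 applies to $R$ and yields weights $t_i$.

Since $X=I-DR$ and $Y=I+(I-D)R$, the entries of $X$ and $Y$ are bounded by $3m^4\mu\,t_i/t_j$. With $a:=3m^5\mu$, we obtain

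$$\|X_{UT}\|,\ \|Y_{UT}\|\le a\,\frac{\max_{i\in U}t_i}{\min_{j\in T}t_j}\tag{5}$$

for all nonempty index sets $U$ and $T$. We set $\omega:=a/\Gamma=\alpha/(5\beta^2)$ and note that $5a\beta\le\Gamma$.

*Step 2: A drop in the weights forces low rank.* Let $T\subseteq V$ and $U:=V^c$. We claim that

$$t_i\le t_j/\Gamma\ \text{ for all }i\in U,\ j\in T\qquad\Longrightarrow\qquad\rho_\alpha(V)\le|V|-|T|.\tag{6}$$

This is trivial if $T$ or $U$ is empty. Otherwise, take $\xi$ supported on $T$, and let $z:=X\xi$. Then $\|\xi\|=\|Bz\|\le\beta\|z\|$, and (5) gives

$$\|z_U\|\le\omega\beta\|z\|,\qquad\|(Mz)_U\|\le\omega\beta\|z\|.$$

As $\omega\beta\le1/5$, we have $\|z_V\|\ge\frac45\|z\|$. The vectors $z_V$ therefore form a subspace of dimension $|T|$. On this subspace,

$$\|M_{UV}z_V\|=\|(Mz)_U-M_{UU}z_U\|\le\omega\beta^2\|z\|\le\frac\alpha4\|z_V\|.$$

The minimax characterization of singular values now proves (6).

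If $M$ is replaced by $M^\top$, then $R$ is replaced by $R^\top$, because

$$(M-I)\big(I+D(M-I)\big)^{-1}=\big(I+(M-I)D\big)^{-1}(M-I).$$

Hence (6) also holds for $M^\top$ with the weights $1/t_i$.

*Step 3: The level sets form a cascade.* Define layers $W_1,W_2,\dots$ successively. Let $\tau_r$ be the largest weight among the indices not yet assigned, and let $W_r$ consist of the unassigned indices with $t_i>\tau_r/\Gamma$. Indices in earlier layers have weight at least $\tau_r$. Indices in later layers have weight at most $\tau_r/\Gamma$.

Let $W_r$ be any layer but the last, and put $V:=W_1\cup\dots\cup W_r$. Applying (6) with $T=V\setminus W_r$ gives $\rho_\alpha(V)\le|W_r|$. Applying its transposed version to the sets $V^c\setminus W_{r+1}\subseteq V^c$ gives $\rho_\alpha(V)\le|W_{r+1}|$. The layers thus form an $\alpha$-cascade, and there are at most $p$ of them.

*Step 4: Large gaps between layers.* Order the indices by decreasing weight. Cut the list wherever two consecutive weights have ratio at least $\Gamma$. This produces segments $S_1,S_2,\dots$, each of which is a union of layers. If $S_e$ consists of $\ell_e$ layers, then any two of its weights have ratio at most $\Gamma^{2\ell_e-1}$. By (5),

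$$\|X_{S_eS_e}\|\le a\,\Gamma^{2\ell_e-1}.\tag{7}$$

Let $P_e:=S_1\cup\dots\cup S_e$ and $X_e:=X_{P_eP_e}$. We first show that $X_e$ is nonsingular with $\|X_e^{-1}\|\le2\beta$. For the last segment, $X_e^{-1}=B$. Otherwise put $V:=P_e$ and $U:=V^c$. Then $\|X_{UV}\|\le\omega$ by (5), and

$$B_{VV}X_{VV}=I-B_{VU}X_{UV},\qquad\|B_{VU}X_{UV}\|\le\tfrac15.$$

This proves the assertion.

We now show by induction on $e$ that

$$\|X_e\|\le\Gamma^{2(\ell_1+\dots+\ell_e)}.\tag{8}$$

For $e=1$, this follows from (7). For $e>1$, put $C:=X_e^{-1}$, $V:=P_{e-1}$ and $U:=S_e$. From $CX_e=I$ we get

$$C_{VV}X_{VV}=I-C_{VU}X_{UV},\qquad C_{VV}X_{VU}=-C_{VU}X_{UU}.$$

Since $\|C_{VU}X_{UV}\|\le2\beta\omega\le2/5$, the first identity shows that $C_{VV}$ is nonsingular with $\|C_{VV}^{-1}\|\le2\|X_{VV}\|$. The second identity then gives

$$\|X_{VU}\|\le4\beta\,\|X_{VV}\|\,\|X_{UU}\|.$$

Split $X_e$ into its block diagonal and block off-diagonal parts. Using (7), the induction hypothesis and $\|X_{UV}\|\le1$, we obtain

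$$\|X_e\|\le5\beta\cdot\Gamma^{2(\ell_1+\dots+\ell_{e-1})}\cdot a\,\Gamma^{2\ell_e-1}.$$

This implies (8), because $5a\beta\le\Gamma$. For the last segment, (8) and Step 3 give $\|X\|\le\Gamma^{2p}$. □

The first consequence is (Q1). It holds for general nonlinear constraints.

**Corollary 3.1** *Let $\lambda,w>0$. Suppose that $J_xL(x,\lambda)$ is nonsingular and that $M(x,\lambda)$ is a $P_0$ matrix with $\operatorname{depth}_{1/\gamma}(M(x,\lambda))\le p$. Suppose also that $m$, $\|J_xL(x,\lambda)^{-1}\|$, $\|Jh(x)\|$, $\|\nabla_yg(x,x)\|$ and all $\lambda_i^{\pm1}$, $w_i^{\pm1}$ are at most $\gamma$. Then*

$$\|JH(x,\lambda,w)^{-1}\|\le\gamma^{O(p)}.$$

**Proof** Consider the system $JH\,(\Delta x,\Delta\lambda,\Delta w)=(r_1,r_2,r_3)$. Its first two block rows give

$$\Delta x=J_xL^{-1}(r_1-\nabla_yg\,\Delta\lambda),\qquad\Delta w=r_2-Jh\,\Delta x.$$

With $D_i:=\lambda_i/(\lambda_i+w_i)$, the third block row becomes

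$$\operatorname{diag}(\lambda+w)\,(I-D+DM)\,\Delta\lambda=r_3-\lambda\circ(r_2-Jh\,J_xL^{-1}r_1).$$

Apply Theorem 3.1(a) with $\mu=1+\gamma^2$ and $\alpha=1/\gamma$. □

The theorem also has a purely algebraic consequence, in which no bound on the data appears.

**Corollary 3.2** *Let $M$ be a $P_0$ matrix, and let $p$ be its cascade depth with ordinary ranks in (2). Then every Jordan block of $M$ for the eigenvalue zero has size at most $2p$.*

**Proof** For sufficiently small $\alpha$, we have $\operatorname{depth}_\alpha(M)=p$. Theorem 3.1(a) with $D=(1+\eta)^{-1}I$ and $\mu=1+1/\eta$ shows that $\eta^{2p}(M+\eta I)^{-1}$ remains bounded as $\eta\downarrow0$. The order of the pole of the resolvent at zero is the size of the largest Jordan block for that eigenvalue. □

Next we identify matrices of small depth. For $\delta\in(0,1]$, we call $M\in\mathbb R^{m\times m}$ *$(\alpha,\delta)$-expanding* if

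$$\rho_\alpha(V)\ge\delta\min\{|V|,|V^c|\}\qquad\text{for all }V.$$

We call it *fully $\alpha$-coupled* if $\rho_\alpha(V)\ge\min\{|V|,|V^c|,m/4\}$ for all $V$. Parts (b) and (d) below use standard arguments on expansion [23] and on Gaussian perturbations [24].

**Proposition 3.1** *Let $M\in\mathbb R^{m\times m}$.*

*(a) If $M$ is fully $\alpha$-coupled, then $\operatorname{depth}_\alpha(M)\le5$.*

*(b) Suppose that the indices are partitioned into $b$ groups and that the $b$ corresponding diagonal blocks are $(\alpha,\delta)$-expanding. Then, whatever the other blocks are,*

$$\operatorname{depth}_\alpha(M)\le1+\frac{6b^2}{\delta}\ln(m+1).$$

*(c) If $M$ is integral, $\|M\|\le\gamma$, and $\operatorname{rank}M_{V^cV}\ge\delta\min\{|V|,|V^c|\}$ for all $V$, then $M$ is $(1/\gamma,\delta/2)$-expanding.*

*(d) Let $\Xi$ have independent standard normal entries, and let $\sigma\in(0,1]$. With probability at least $1-2^{-m}$, the matrix $M+\sigma\Xi$ is fully $\alpha$-coupled for $\alpha=2^{-12}\sigma/\sqrt m$.*

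**Proof** In (a) and (b), let $(W_1,\dots,W_p)$ be an $\alpha$-cascade, and put $V_r:=W_1\cup\dots\cup W_r$.

(a) Let $p\ge4$ and $2\le r\le p-2$. Then $\rho_\alpha(V_r)\le|W_r|<|V_r|$ and $\rho_\alpha(V_r)\le|W_{r+1}|<|V_r^c|$. Full coupling therefore forces $\rho_\alpha(V_r)\ge m/4$. Thus each of $W_2,\dots,W_{p-1}$ has at least $m/4$ elements. Since $W_1\ne\emptyset$, we get $p-2\le3$.

(b) Fix $r<p$. Some group $S$ contains at least $|W_{r+1}|/b$ elements of $W_{r+1}$. Put $s:=\min\{|S\cap V_r|,|S\setminus V_r|\}$. By (2) and the expansion of $M_{SS}$, we have $|W_{r+1}|\ge\rho_\alpha(V_r)\ge\delta s$. Hence

$$|S\cap W_{r+1}|\ge\max\Big\{1,\frac{\delta s}{b}\Big\}\ge\frac{\delta}{2b}(s+1).$$

When $V_r$ is replaced by $V_{r+1}$, the quantity

$$\ln\frac{|S\cap V_r|+1}{|S\setminus V_r|+1}$$

therefore increases by at least $\ln(1+\delta/(2b))\ge\delta/(3b)$. For each group, this quantity is nondecreasing in $r$ and stays in an interval of length $2\ln(m+1)$. Summing over the groups gives $(p-1)\delta/(3b)\le2b\ln(m+1)$.

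(c) Let an integral matrix have rank $r\ge1$ and norm at most $\gamma$. The squared product of its nonzero singular values is the sum of its squared $r\times r$ minors, so it is at least one. If at most $r/2$ of these singular values were at least $1/\gamma$, the product would be smaller than one. Apply this to $M_{V^cV}$.

(d) Fix a nonempty proper subset $V$, and let $r:=\lceil\min\{|V|,|V^c|,m/4\}\rceil$. After a transposition if necessary, $(M+\sigma\Xi)_{V^cV}$ has at least $m/2$ rows and at least $r$ columns. Keep $r$ of the columns.

If the resulting matrix has a singular value below $\alpha$, then one of its columns lies within distance $\alpha\sqrt m$ of the span of the others. The orthogonal complement of that span has dimension at least $m/2-r+1\ge m/4$. Conditional on the other columns, the projection of the column onto this complement is Gaussian with covariance $\sigma^2I$. Its norm is at most $\alpha\sqrt m$ with probability at most $(\alpha\sqrt m/\sigma)^{m/4}=2^{-3m}$. A union bound over the sets $V$ and the columns gives a failure probability of at most $m\,2^{-2m}\le2^{-m}$. □

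Part (d) shows that small depth is typical. It does not assert that the perturbation preserves the $P_0$ property.

The next two examples show that the estimates have the right order.

**Example 3.1** Let $M$ have the entries $-1$ on the first subdiagonal and zeros elsewhere. This is a $P_0$ matrix of norm at most one and depth $m$. For $D=(1-1/\mu)I$, the lower left entry of $(I-D+DM)^{-1}$ is $\mu(\mu-1)^{m-1}$. The exponent of $\mu$ in Theorem 3.1 is therefore optimal up to a factor of two.

**Example 3.2** Take a family of 3-regular expander graphs [23]. Let $\mathcal L$ be the Laplacian of a member with $m$ vertices, and let $\ell_i$ be the distance from vertex $i$ to vertex $1$. Define

$$M_{ij}:=m^{\ell_i-\ell_j}\mathcal L_{ij}.$$

The matrix $M$ is diagonally similar to $\mathcal L$, so it is a $P_0$ matrix. Also $\|M\|\le3+3m$.

Among the edges of any cut, a greedy choice gives an induced matching of the bipartite cut graph that contains at least one thirteenth of them. The corresponding submatrix of $M$ is diagonal, with entries of modulus at least $1/m$. Thus $M$ is $(1/m,\delta)$-expanding for a constant $\delta>0$. For $D=\frac12I$, Theorem 3.1 and Proposition 3.1(b) give the upper bound $m^{O(\log m)}$.

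On the other hand, the Neumann series shows that $((I+\mathcal L)^{-1})_{i1}\ge4^{-\ell_i-1}$. Hence

$$\big((I-D+DM)^{-1}\big)_{i1}\ge\tfrac12(m/4)^{\ell_i}.$$

Since $\max_i\ell_i\ge\log_2(m/3)$, the norm of the inverse is $m^{\Theta(\log m)}$.

We turn to (Q2). The *handicap* of $M$ is the smallest $\kappa\ge0$ such that

$$z^\top Mz+4\kappa\sum_i\max\{z_i(Mz)_i,0\}\ge0\qquad\text{for all }z.$$

By [10], an LCP with rational data and handicap at most $\kappa$ can be solved exactly with a number of arithmetic operations that is polynomial in $\kappa$ and the input length.

**Theorem 3.2** *Let (B2) hold, and let $\operatorname{depth}_{1/\gamma}(M)\le p$. Then the handicap of $M$ is at most $\gamma^{O(p)}$. For rational data, the unique KKT point of the QVI can be computed exactly with $\gamma^{O(p)}$ times polynomially many arithmetic operations in the input length.*

**Proof** Since $d_J=d_\emptyset\det M_{JJ}$, Theorem 3.1(b) applies with $\mu=2\gamma$. It gives $\|(I-D+DM)^{-1}\|\le\Lambda$ for all diagonal $0\le D\le I$, where $\Lambda=\gamma^{O(p)}$.

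Let $\|z\|=1$ and $v:=Mz$. If $z_iv_i\le0$, choose $D_i\in[0,1]$ with $(1-D_i)z_i+D_iv_i=0$. Otherwise, choose $D_i\in\{0,1\}$ so that this expression has modulus $\min\{|z_i|,|v_i|\}$. Then

$$\Lambda^{-2}\le\|(I-D+DM)z\|^2\le\sum_i\max\{z_iv_i,0\}.$$

Since $z^\top Mz\ge-\gamma$, the handicap is at most $\gamma\Lambda^2/4$.

As $d_\emptyset\ne0$, we can eliminate $x$ from (1). What remains is an LCP with the $P$ matrix $M$. It has a unique solution [7], and the result of [10] completes the proof. □

**Remark 3.1** Up to a small perturbation, Theorem 3.1(b) with $p\le5$ covers every well-conditioned matrix. Suppose that $\|(I-D+DM)^{-1}\|\le\Lambda$ for all diagonal $0\le D\le I$. For $\|E\|\le1/(2\Lambda)$, the matrix $M+E$ satisfies the same bound with $2\Lambda$. Its polynomial (3) has no zero on the unit cube, so $M+E$ is a $P$ matrix. The ratios of its neighboring minors have the form $1\pm R_{ii}$, with $R$ as in Step 1 above, and are therefore $O(\beta\Lambda)$. By Proposition 3.1(a) and (d), we can choose $E$ so that $\operatorname{depth}_\alpha(M+E)\le5$ with $1/\alpha$ polynomial in $m$ and $\Lambda$.

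## 4 Stationarity and Complexity Results

In this section, the mapping may be nonlinear and the principal minors may vanish. Let (B3) hold, and let $\varepsilon\in(0,1]$. Denote the projection onto $Z$ by $\Pi$ and the normal cone by $N_Z$. We call $z\in Z$ an *$\varepsilon$-solution* of the variational inequality defined by $\Phi$ and $Z$ if

$$e-\Phi(z)\in N_Z(z)\qquad\text{for some }e\text{ with }\|e\|\le\varepsilon.\tag{9}$$

Theorem 3.1(a) requires slopes that stay away from both zero and one. We therefore regularize the projection on both sides. Put $\eta:=\varepsilon/(32\gamma^2)$ and

$$\pi_i(v):=\frac1{2\eta}\int_{v_i-\eta}^{v_i+\eta}\Pi_i(s)\,ds,\qquad z(v):=(1-2\eta)\pi(v)+\eta v,$$

where $\Pi_i$ is the projection onto the $i$th side of $Z$. The Jacobian $D(v)$ of $z(\cdot)$ is diagonal, has entries in $[\eta,1-\eta]$, and has Lipschitz constant $1/(2\eta)$. On the ball $\Omega:=\{v:\|v\|\le5\gamma\}$, we have

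$$\|z(v)-\Pi(v)\|\le\eta\sqrt k+2\eta\gamma+5\eta\gamma\le8\gamma\eta\le1.\tag{10}$$

Hence $z(v)\in Z^+$ for $v\in\Omega$, and we can define

$$G(v):=\Phi(z(v))+v-z(v),\qquad v\in\Omega.$$

The next result is (Q3) for the merit function $\frac12\|G\|^2$.

**Proposition 4.1** *Let (B3) hold. Suppose that, for every $z\in Z^+$, the matrix $J\Phi(z)$ is a $P_0$ matrix with $\operatorname{depth}_{1/\gamma}(J\Phi(z))\le p$. Then there is a number $\Lambda=(\gamma/\varepsilon)^{O(p)}$ such that the following statements hold for all $v\in\Omega$.*

*(a) The matrix $JG(v)$ is nonsingular, and $\|JG(v)^{-1}\|\le\Lambda$.*

*(b) If $\|G(v)\|\le\varepsilon/2$, then $\Pi(v)$ is an $\varepsilon$-solution.*

*(c) If the gradient of $\frac12\|G\|^2$ at $v$ has norm at most $\varepsilon/(2\Lambda)$, then $\Pi(v)$ is an $\varepsilon$-solution.*

**Proof** We have $JG(v)=I-D(v)+J\Phi(z(v))D(v)$. Theorem 3.1(a) with $\mu=1/\eta$ and $\alpha=1/\gamma$ gives (a), with

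$$\Lambda:=\big(15\,k^5\gamma(1+\gamma)^2/\eta\big)^{2p}.$$

For (b), put $\bar z:=\Pi(v)$ and $e:=\Phi(\bar z)+v-\bar z$. Then $e-\Phi(\bar z)\in N_Z(\bar z)$. By (10),

$$\|e\|\le\|G(v)\|+8\gamma\eta(\gamma+1)\le\varepsilon/2+16\gamma^2\eta=\varepsilon.$$

Finally, the gradient in (c) is $JG(v)^\top G(v)$, whose norm is at least $\|G(v)\|/\Lambda$. Thus (c) follows from (b). □

We use the following damped Newton method. It does not need to know the depth.

**Algorithm 4.1** Start with $v=0$. While $\|G(v)\|>\varepsilon/2$, do the following.

1. Compute $d:=-JG(v)^{-1}G(v)$.
2. Find the largest $s\in\{1,\frac12,\frac14,\dots\}$ with $s\|d\|\le1$ and $\|G(v+sd)\|\le(1-s/2)\|G(v)\|$.
3. Replace $v$ by $v+sd$.

Return $\Pi(v)$.

**Theorem 4.1** *Under the assumptions of Proposition 4.1, Algorithm 4.1 is well defined and returns an $\varepsilon$-solution. It uses $(\gamma/\varepsilon)^{O(p)}$ iterations and evaluations of $\Phi$ and $J\Phi$.*

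**Proof** On $\Omega$, we have $\|G(v)-v\|\le2\gamma$. In particular, $\|G(0)\|\le2\gamma$. The residual decreases, so every iterate in $\Omega$ satisfies $\|G(v)\|\le2\gamma$ and hence $\|v\|\le4\gamma$. All trial points with $s\|d\|\le1$ therefore lie in $\Omega$ again.

The Jacobian $JG$ has Lipschitz constant $\gamma+(\gamma+1)/(2\eta)\le2\gamma/\eta=:C$ on $\Omega$. Let $r:=\|G(v)\|\le2\gamma$, so that $\|d\|\le\Lambda r$. For $s\le1/(2\gamma C\Lambda^2)$, we have $s\|d\|\le1$ and

$$\|G(v+sd)\|\le(1-s)r+\tfrac12Cs^2\Lambda^2r^2\le(1-s/2)r.$$

The line search thus accepts a step size $s\ge s_0:=1/(4\gamma C\Lambda^2)$ after at most $1+\log_2(1/s_0)$ trials. After at most $\lceil(2/s_0)\ln(4\gamma/\varepsilon)\rceil$ iterations, the residual is at most $\varepsilon/2$. Now apply Proposition 4.1(b). □

For affine $\Phi$ and rational data, the method can be run with short numbers. Indeed, $G$ has Lipschitz constant $\gamma+1$. Rounding each new iterate to a fixed dyadic grid, with an error of at most $s_0\varepsilon/(8(\gamma+1))$, still reduces the residual by the factor $1-s_0/4$. The number of bit operations is then $(\gamma/\varepsilon)^{O(p)}$ times a polynomial in the input length.

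One might suspect that small depth alone makes a problem easy. The next result shows that this is not so.

**Proposition 4.2** *There are a constant $\varepsilon>0$ and a polynomial $\gamma=\gamma(k)$ for which the following problem is PPAD-hard under randomized reductions: given a rational affine map $\Phi$ that satisfies (B3) with $Z=[0,1]^k$ and $\operatorname{depth}_{1/\gamma}(J\Phi)\le5$, find an $\varepsilon$-solution.*

**Proof** By [25], there is a constant $\varepsilon_0\in(0,1)$ such that finding an $\varepsilon_0$-Nash equilibrium is PPAD-hard for polymatrix games of bounded degree with two actions per player and payoffs in $[0,1]$. Let $z_i$ be the probability with which player $i$ uses the second action. Let $\Phi^0_i(z)$ be the payoff of the first action minus that of the second. Then $\Phi^0$ is affine, and every $\varepsilon_0$-solution for $\Phi^0$ is an $\varepsilon_0$-Nash equilibrium.

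Put $\sigma:=\varepsilon_0/(40k^{3/2})$, and take $\Xi$ and $\alpha$ as in Proposition 3.1(d), with $m=k$. By that proposition and Markov's inequality for $\|\Xi\|_F^2$, the following holds with probability at least $0.99-2^{-k}$: the matrix $J\Phi^0+\sigma\Xi$ is fully $\alpha$-coupled, and $\|\sigma\Xi\|\le\varepsilon_0/(4\sqrt k)$.

Let $E$ be a rational approximation of $\sigma\Xi$ with an error of norm at most $\alpha/2$, and put $\Phi(z):=\Phi^0(z)+Ez$. Then $J\Phi$ is fully $(\alpha/2)$-coupled, and $\|Ez\|\le\varepsilon_0/2$ on $Z$. Every $(\varepsilon_0/2)$-solution for $\Phi$ is therefore an $\varepsilon_0$-solution for $\Phi^0$. By Proposition 3.1(a), all stated bounds hold for a polynomial $\gamma\ge2/\alpha$. □

At depth at most five, the $P_0$ property thus turns a PPAD-hard approximation problem into one that can be solved in polynomial time.

## 5 QVIs with Box Constraints

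We now prove (Q4) for QVIs in the setting of [6, Sect. 5]. Let (B1) hold, let $\mathcal X=[l,u]\subset\mathbb R^n$ be a compact box, and let the feasible set be

$$\overline K(x):=\{y\in\mathcal X:Ay+c(x)\le0\}.$$

We continue to write $h(x)=Ax+c(x)$. The functions $L$, $H$ and $\Psi$ now include the bounds. The multipliers $\lambda^1,\lambda^2,\lambda^3$ and the slacks $w^1,w^2,w^3$ belong to the upper bounds, the lower bounds and the remaining constraints, respectively. The relevant matrix is

$$\mathcal K(x):=\begin{pmatrix}JF(x)&A^\top\\-Jh(x)&0\end{pmatrix}.$$

We do not require $JF(x)$ to be nonsingular.

**Proposition 5.1** *Let (B1) hold, and let $x$ be given. Then $JH(x,\lambda,w)$ is nonsingular for all $\lambda,w>0$ if and only if $\mathcal K(x)$ is a $P_0$ matrix.*

**Proof** Eliminate the slack directions and the directions of $\lambda^1$ and $\lambda^2$ from the homogeneous system for $JH$. What remains is a system with the matrix

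$$\mathcal K(x)+\operatorname{diag}\Big(\frac{\lambda^1}{w^1}+\frac{\lambda^2}{w^2},\ \frac{w^3}{\lambda^3}\Big),$$

where the quotients are componentwise. The added term ranges over all positive diagonal matrices. By [26], a matrix is a $P_0$ matrix exactly when its sum with every positive diagonal matrix is nonsingular. □

We use the following assumption on the data.

- (B4) We have $n+m\le\gamma$, and $\overline K(x)\ne\emptyset$ for all $x\in\mathcal X$. On $\mathcal X^+$, the norms $\|x\|$, $\|F(x)\|$, $\|h(x)\|$ and $\|\mathcal K(x)\|$ are at most $\gamma$, and $\mathcal K$ has Lipschitz constant $\gamma$.

Neither a Slater condition nor a bound on the multipliers is assumed.

**Theorem 5.1** *Let (B1) and (B4) hold. Suppose that, for every $x\in\mathcal X^+$, the matrix $JH(x,\lambda,w)$ is nonsingular for all $\lambda,w>0$, and $\operatorname{depth}_{1/\gamma}(\mathcal K(x))\le p$. Then, for every $\varepsilon\in(0,1]$, a point $x\in\mathcal X$ and multipliers $\lambda\ge0$ with*

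$$\|\Psi(x,\lambda)\|_\infty\le\varepsilon$$

*can be computed with $(\gamma/\varepsilon)^{O(p)}$ iterations of Algorithm 4.1.*

**Proof** Put $\sigma:=\varepsilon/11$ and $\bar\lambda:=5\gamma^2/\sigma$. Let $\mathbf 1$ be the vector of ones, and define

$$Z:=\mathcal X\times[0,\bar\lambda]^m,\qquad\Phi(x,\lambda^3):=\begin{pmatrix}F(x)+A^\top\lambda^3\\2\sigma\mathbf 1-h(x)\end{pmatrix}.$$

Then $J\Phi=\mathcal K(x)$, which is a $P_0$ matrix by Proposition 5.1. Assumption (B3) holds with a bound $\gamma'=(\gamma/\varepsilon)^{O(1)}$, which we may take to be at least $\gamma$. The depth at level $1/\gamma'$ is then still at most $p$. By Theorem 4.1, we find a $\sigma$-solution $(x,\lambda^3)$ within the stated number of iterations. Let $e=(e_x,e_\lambda)$ be as in (9).

The last $m$ components of (9) give

$$\lambda^3_j>0\ \Longrightarrow\ h_j(x)\ge\sigma,\qquad\qquad\lambda^3_j<\bar\lambda\ \Longrightarrow\ h_j(x)\le3\sigma.\tag{11}$$

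Choose $y\in\overline K(x)$. Then $h(x)\le A(x-y)$. Together with (11) and the first $n$ components of (9), this yields

$$\sigma\|\lambda^3\|_1\le(\lambda^3)^\top h(x)\le(\lambda^3)^\top A(x-y)\le(F(x)-e_x)^\top(y-x)\le4\gamma^2.$$

Hence $\lambda^3_j<\bar\lambda$ for all $j$. By (11), we obtain $|\min\{\lambda^3_j,-h_j(x)\}|\le3\sigma$. The inequality $|\varphi(a,b)|\le(2+\sqrt2)\,|\min\{a,b\}|$ from [27] now gives

$$|\varphi(\lambda^3_j,-h_j(x))|\le11\sigma=\varepsilon.$$

Finally, the vector $e_x-F(x)-A^\top\lambda^3$ belongs to $N_{\mathcal X}(x)$. Let $\lambda^1$ and $\lambda^2$ be its positive and negative parts. They satisfy the complementarity conditions for the bounds exactly, and $L(x,\lambda)=e_x$. Thus $\|\Psi(x,\lambda)\|_\infty\le\varepsilon$. □

Combining the theorem with Proposition 3.1 gives explicit bounds.

**Corollary 5.1** *Let (B1), (B4) and the nonsingularity assumption of Theorem 5.1 hold.*

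*(a) If $\mathcal K(x)$ is fully $(1/\gamma)$-coupled for all $x\in\mathcal X^+$, then the number of iterations is polynomial in $\gamma$ and $1/\varepsilon$.*

*(b) If $\mathcal K(x)$ is $(1/\gamma,\delta)$-expanding for all $x\in\mathcal X^+$, then the number of iterations is $(\gamma/\varepsilon)^{O(\ln(n+m+1)/\delta)}$.*

*(c) The bound in (b) also holds if $\mathcal K$ is a constant integral matrix with $\operatorname{rank}\mathcal K_{V^cV}\ge\delta\min\{|V|,|V^c|\}$ for all $V$.*

The zero block of $\mathcal K$ is compatible with these conditions. Suppose that $m\le n$. For any $V$, one of $V$ and $V^c$ contains at least $n/2$ primal indices. For generic data, this gives $\operatorname{rank}\mathcal K_{V^cV}\ge\min\{|V|,|V^c|,n/2\}$, and $n/2\ge(n+m)/4$.

## 6 GNEPs

In a game, a player may act on the others only weakly, or only through a few aggregates. It would then be unnatural to ask for expansion of the whole matrix $\mathcal K$. Proposition 3.1(b) allows us to impose it on each player separately.

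Consider $N$ players, where player $\nu$ solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad A_\nu x^\nu+c_\nu(x^{-\nu})\le0,\quad x^\nu\in[l^\nu,u^\nu].$$

The functions $\theta_\nu$ and $c_\nu$ are twice continuously differentiable, and $\theta_\nu$ is convex in $x^\nu$. The constraints need not be shared. The equilibria are the solutions of the box constrained QVI with

$$F(x)=\big(\nabla_{x^\nu}\theta_\nu(x)\big)_{\nu=1}^N,\qquad g(y,x)=\big(A_\nu y^\nu+c_\nu(x^{-\nu})\big)_{\nu=1}^N,$$

and this QVI satisfies (B1). The KKT matrix of player $\nu$'s own optimization problem is

$$\mathcal K_\nu(x):=\begin{pmatrix}\nabla^2_{x^\nu x^\nu}\theta_\nu(x)&A_\nu^\top\\-A_\nu&0\end{pmatrix}.$$

**Corollary 6.1** *Suppose that the QVI of the game satisfies (B4), and that $JH(x,\lambda,w)$ is nonsingular for all $x\in\mathcal X^+$ and $\lambda,w>0$. Suppose also that $\mathcal K_\nu(x)$ is $(1/\gamma,\delta)$-expanding for all $\nu$ and all $x\in\mathcal X^+$. Then, for $\varepsilon\in(0,1]$, a point with $\|\Psi(x,\lambda)\|_\infty\le\varepsilon$ can be computed in*

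$$(\gamma/\varepsilon)^{O(N^2\ln(n+m+1)/\delta)}$$

*Newton iterations.*

**Proof** Group the variables and the multipliers by player. The diagonal blocks of $\mathcal K(x)$ for this partition are the matrices $\mathcal K_\nu(x)$. Apply Proposition 3.1(b) with $b=N$, and then Theorem 5.1. □

For fixed $N$ and $\delta$, and for $\gamma$ and $1/\varepsilon$ polynomial in $n+m$, this bound is quasi-polynomial in the number of variables and constraints. The interaction between the players is restricted only by (B4) and by nonsingularity. In particular, the game need not be monotone or have a potential, and the best responses need not be contractive.

**Example 6.1** Let the costs be quadratic, with integral matrices $Q_\nu=\nabla^2_{x^\nu x^\nu}\theta_\nu$, and let the matrices $A_\nu$ be integral. Suppose that every off-diagonal block $(\mathcal K_\nu)_{V^cV}$ has rank at least $\frac12\min\{|V|,|V^c|\}$. This is the generic situation when no player has more constraints than variables, not counting the bounds. Under (B4), Proposition 3.1(c) shows that each $\mathcal K_\nu$ is $(1/\gamma,1/4)$-expanding. If the game satisfies the determinant sign condition of [6] on $\mathcal X^+$, with the bounds included among the constraints, then Corollary 6.1 applies with $\delta=1/4$.

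## 7 Conclusions

The $P_0$ condition that makes the KKT Jacobian of a QVI nonsingular also bounds its inverse, with an exponent proportional to the cascade depth. Under the stated bounds on the data, this gives polynomial iteration bounds for fully coupled box constrained problems and quasi-polynomial bounds under expansion. For GNEPs with a fixed number of players, expansion is needed only within each player's own problem. Under a uniform version of the determinant sign condition, affine problems can be solved exactly within corresponding bounds.

The conditioning estimate has the right order, and the approximation problem becomes PPAD-hard if nonsingularity is dropped. Our results do not settle the complexity of the whole nonsingular class. They show that, for bounded data and inverse polynomial accuracy, every family of instances that takes the regularized Newton method superpolynomially many iterations must contain cascades of unbounded length with feedback of low numerical rank. Exploiting these cascades algorithmically is the natural next step.
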